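# Distributed Zeroth Order Optimization Over Random Networks: The Minimax Mean Square Rate Under Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ nodes with randomly failing links minimizes a sum of $\mu$-strongly convex costs on $\mathbb R^d$ with condition number $\kappa$. Each node observes $2d$ noisy function values per iteration. Sahu, Jakovetić, Bajović and Kar proved an $O(k^{-1/2})$ mean square error bound for this problem, under a noise assumption that allows arbitrary dependence among the errors of one iteration. We determine the minimax error under that assumption, and under its extension to noise with only a $p$-th moment, $1<p\le2$. For noise level $\sigma$, $\kappa\ge2$ and large $k$, it equals
$$\frac{\sigma}{\mu}\sqrt{\min\{\kappa,d\}}\;k^{-(p-1)/p}$$
up to factors logarithmic in $N$, $d$ and $\kappa$, with constants depending only on $p$. A Kiefer–Wolfowitz method with randomly rotated coordinates attains the factor $\sqrt\kappa$, and a Newton stage attains the factor $\sqrt d$. The lower bound holds for all algorithms, including those with a fusion center.

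## 1. Introduction

In distributed zeroth order optimization, each node can evaluate only its own cost, and only with noise. Sahu, Jakovetić, Bajović and Kar [1] studied this problem over independent, identically distributed (i.i.d.) random networks. They combined consensus with the finite differences of Kiefer and Wolfowitz [2] and obtained a mean square error (MSE) of order $k^{-1/2}$. Their leading coefficient involves $N^2$, $(L-\mu)^2d$ and the inverse square of a connectivity parameter, where $L$ is the smoothness constant.

The noise assumption in [1] requires only that each node's error vector be centered given the past and have a bounded second moment. The errors may depend on the query points and on one another, as happens when all nodes measure in a common random environment. We ask for the best accuracy that can be guaranteed under this assumption.

Our contributions are the following.

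1. Rotating the coordinate directions at random gives the leading coefficient $25(\kappa-1)\sigma/(\mu\sqrt\kappa)$, where $\kappa=L/\mu$. It does not depend on $d$, on $N$ or on the network.
2. A second method replaces $\sqrt\kappa$ by $\sqrt d\log^2(e\kappa d)$.
3. No algorithm improves on the better of these two bounds by more than logarithmic factors. In particular, adding nodes gives at most a logarithmic gain in the worst case.

All three results extend to noise of infinite variance, with the optimal power of $k$.

We next compare with earlier work. The results of [1] were extended to sparser communication in [3]. Akhavan, Pontil and Tsybakov [4] improved the dependence on connectivity for fixed graphs, assuming that the noise is independent of the search directions. For centralized problems with fresh noise of unit variance in each query and bounded $\kappa$, accuracy $\epsilon$ in function value takes order $d^2/\epsilon^2$ queries [5], [6].

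The closest results for general $\kappa$ are due to Obozov, Dvinskikh and Gasnikov [8], who build on Rajaraman and Han [7]. For fresh noise on the unit ball, they place the number of queries between
$$d^2\min\{\kappa,\sqrt d\}/\epsilon^2\qquad\text{and}\qquad d^2\min\{\kappa,d^{1/\sqrt2}\}/\epsilon^2,$$
up to logarithms. They list correlated noise, and the power of $d$ under heavy tails, among the open directions.

In the same units, our result says that the model of [1] requires $d^2\min\{\kappa,d\}/\epsilon^2$ queries per node to reach MSE $\epsilon/\mu$, and that this many suffice, up to logarithms. For large $\kappa$ this exceeds the upper bound in [8], so the fresh-noise bounds do not carry over to dependent errors. A fresh-noise method can instead be run at one point per iteration, but the guarantee of [8] is then $d^{2+1/\sqrt2}/\epsilon^2$ iterations, against $d^2/\epsilon^2$ here. We do not address the remaining gap for fresh noise.

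Several of our tools are known. Spherical smoothing is from [10], [16], and random orthonormal frames are used in [9]. Truncation of heavy-tailed observations is standard [15], as is selection by a median [16]. Our Newton stage adapts the method and the quadratic surrogate of Lattimore and György [11] and Fokkema et al. [12]. The new step there is the control of the Hessian estimate under arbitrary dependence. The lower bound combines two ideas: hiding the minimizer in a nearly radial function, as Risteski and Li [13] do for adversarial errors, and releasing information only on rare events, as in [14], [15].

**Paper organization.** Section 2 gives the model and the algorithms. Section 3 states the main theorem and proves the upper bounds. Section 4 proves the lower bounds, and Section 5 concludes.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\preceq$ for the semidefinite order, and $\|X\|_{L^r}=(\mathbb E|X|^r)^{1/r}$. The projection onto the centered ball of radius $r$ is $\Pi_r$. The letter $C$ denotes absolute constants that may change between occurrences. Constants in $O(\cdot)$ and $o(\cdot)$, and the threshold in "for large $k$", may depend on the numerical parameters and on the law of the network. They do not depend on the particular costs or noise.

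## 2. Model, Algorithms, and Preliminaries

The nodes seek the minimizer $x^*$ of $f=\frac1N\sum_{i=1}^Nf_i$ over $\mathbb R^d$.

**Assumption A1.** Each $f_i$ is twice continuously differentiable, with $\mu I\preceq\nabla^2f_i\preceq LI$, where $0<\mu<L$.

Let $R>0$ be a bound on $\max_i\|\nabla f_i(0)\|$, so that $\|x^*\|\le R/\mu$. The algorithms do not use $R$.

At iteration $k=1,2,\dots$, node $i$ chooses points $z_{i,1}(k),\dots,z_{i,2d}(k)$ and observes
$$\widehat f_i(z_{i,j}(k))=f_i(z_{i,j}(k))+v_{i,j}(k).$$
It then communicates with its neighbors $\Omega_i(k)$ in an undirected graph with Laplacian $\mathcal L(k)$. Let $\mathcal F_k$ be the history up to and including the choice of the query points at iteration $k$.

**Assumption A2.** The matrices $\mathcal L(k)$ are i.i.d., and $\mathcal L(k)$ is independent of $\mathcal F_k$. The graph of $\overline{\mathcal L}=\mathbb E\mathcal L(k)$ is connected.

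**Assumption A3.** There are $p\in(1,2]$, $\sigma>0$ and $c_f\ge0$ such that the vectors $v_i(k)\in\mathbb R^{2d}$ satisfy
$$\mathbb E[v_i(k)\mid\mathcal F_k]=0,\qquad \mathbb E[\|v_i(k)\|^p\mid\mathcal F_k]\le\big(\sigma^2+c_f\|\bar z_i(k)\|^2\big)^{p/2},$$
where $\bar z_i(k)$ is the average of the node's query points.

In [1] the query points are determined by the history, and their average is the current iterate. For $p=2$, A3 is therefore Assumption A4 of [1], up to a factor of two in the constants.

Throughout, we put
$$\theta=\frac{p-1}{p},\qquad q=\frac1\theta,\qquad \ell=\log(e\kappa d),\qquad \ell_N=q+\log N.$$
For $c_f=0$, the minimax MSE after $k$ iterations is
$$\mathcal R_k=\inf_{\text{algorithms}}\ \sup_{\text{costs, noise}}\ \max_i\ \mathbb E\|\widehat x_i-x^*\|^2 .$$
The supremum is over costs satisfying A1 with the bound $R$, and over noise satisfying A3. Algorithms may be randomized, may send arbitrary messages, and may know $k,N,d,\mu,L,p,\sigma$.

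### 2.1 Distributed Kiefer–Wolfowitz method with rotated coordinates

Fix $s>0$ with $s^2\ge\sigma^2+2c_f\|x^*\|^2$. When $c_f=0$, take $s=\sigma$. Define
$$\nu=\frac{\mu L}{\mu+L},\qquad b=\frac{\kappa-1}{2\sqrt\kappa},\qquad c_0^2=\frac{3s}{\nu b},$$
$$\alpha_k=\frac1{\nu k},\qquad c_k=c_0k^{-\theta/2},\qquad \Gamma_k=sk^{1/p}.$$

Node $i$ starts at $x_i(1)=0$. At iteration $k$ it draws a fresh, uniformly distributed orthogonal matrix $U$ with columns $u_1,\dots,u_d$, and computes
$$g_i(k)=\frac1{c_k}\,U\,\Pi_{\Gamma_k}\!\left[\left(\frac{\widehat f_i(x_i(k)+c_ku_j)-\widehat f_i(x_i(k)-c_ku_j)}2\right)_{j\le d}\right].$$
It then updates
$$y_i(k)=\Pi_{k^{1/8}}\big[x_i(k)-\alpha_kg_i(k)\big],\qquad x_i(k+1)=y_i(k)-\frac1N\sum_{j\in\Omega_i(k)}\big(y_i(k)-y_j(k)\big).\tag{1}$$

The mixing matrix $W_k=I-\mathcal L(k)/N$ is doubly stochastic and satisfies $0\preceq W_k\preceq I$. In particular, $\|x_i(k)\|\le k^{1/8}$.

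### 2.2 A Newton stage

For large $\kappa$ we refine the output of (1) by the following routine. We describe it in normalized units, in which $I\preceq\nabla^2f\preceq\kappa I$. Section 3.5 implements it over the network.

Let $a$ be a large absolute constant and $n$ a large integer. Set
$$A=100\sqrt\kappa,\qquad D=a^3d\,\ell^{3/2},\qquad \lambda=\frac1{aD\sqrt\ell},\qquad \eta=\frac{D\sqrt d}{an}.$$
The routine maintains a center $m_t$ and a covariance $\Sigma_t$, starting from a given $m_0$ and $\Sigma_0=AI$. Write $S_t=\Sigma_t^{1/2}$.

At step $t=0,\dots,n-1$, it draws independent standard Gaussian vectors $Z_1,\dots,Z_d$ and receives
$$Y_j=f(m_t+S_tZ_j)-f(m_t)+w_j,\qquad j\le d.$$
Given the past and $Z_1,\dots,Z_d$, the error vector $w$ is required to satisfy
$$\|\mathbb Ew\|\le1,\qquad \mathbb E\|w\|^2\le n.\tag{2}$$
The routine forms
$$\widehat g=\frac1d\sum_jY_jZ_j,\qquad \widehat H=\frac1d\sum_jY_j(Z_jZ_j^\top-I),\qquad B=\eta\lambda\widehat H,\qquad M_t=I+B+B^2,$$
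and updates
$$\Sigma_{t+1}=S_tM_t^{-1}S_t,\qquad m_{t+1}=m_t-\eta S_tM_t^{-1}\widehat g.\tag{3}$$
Since $M_t\succeq\frac34I$, the update is defined for every value of the noise. The output is $\bar m=\frac1n\sum_{t<n}m_t$.

## 3. Performance Analysis

### 3.1 Main result and auxiliary lemmas

**Theorem 3.1.** *Let A1–A3 hold. The following statements are true for large $k$.*

*1) At every node $i$, the iterates (1) satisfy*
$$\mathbb E\|x_i(k)-x^*\|^2\le25\,\frac{\kappa-1}{\sqrt\kappa}\,\frac s\mu\,k^{-\theta}.$$

*2) If $c_f=0$, then*
$$\mathcal R_k\le C\sqrt d\,\ell^2\,\frac\sigma\mu\,k^{-\theta}.$$

*3) If $c_f=0$ and $\kappa_1=\min\{\kappa,\,2+d/\ell_N\}$, then*
$$\mathcal R_k\ge\frac1C\,\frac{\kappa_1-1}{\sqrt{\kappa_1\ell_N}}\,\frac\sigma\mu\,k^{-\theta}.$$
*For $p=2$ we also have $\mathcal R_k\ge C^{-1}\min\{\kappa-1,1\}\,\sigma/(\mu\sqrt k)$, for every $N$. Both lower bounds hold even if a fusion center sees all observations.*

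For $\kappa\ge2$, the three parts give
$$\frac1{C\ell_N}\ \le\ \frac{\mathcal R_k}{\sqrt{\min\{\kappa,d\}}\,(\sigma/\mu)\,k^{-\theta}}\ \le\ C\ell^2 .$$
For $1<\kappa\le\max\{2,d\}$, parts 1 and 3 differ by a factor of at most $C\ell_N$. For fixed $N$ and $p$, algorithm (1) is thus minimax optimal within a constant throughout this range, including the limit $\kappa\to1$.

**Proof strategy and auxiliary lemmas.** Section 3.2 bounds the moments of the gradient estimates and the disagreement between nodes, and Section 3.3 deduces part 1. Sections 3.4 and 3.5 analyze the Newton stage and deduce part 2. Part 3 is proved in Section 4. We start with two elementary lemmas.

**Lemma 3.2.** *Let $y$ be a fixed vector with $\|y\|\le\Gamma/2$. Let $\mathbb Ev=0$ and $\mathbb E\|v\|^p\le\varsigma^p$. Then $w=\Pi_\Gamma(y+v)-y$ satisfies*
$$\|\mathbb Ew\|\le2\varsigma^p\Gamma^{1-p},\qquad \mathbb E\|w\|^2\le2\varsigma^p\Gamma^{2-p}.$$

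*Proof.* The first bound follows from
$$\|w-v\|\le\|v\|\mathbf 1\{\|v\|>\Gamma/2\}\le\|v\|^p(2/\Gamma)^{p-1}.$$
Projection is nonexpansive, so $\|w\|\le\min\{\|v\|,2\Gamma\}$. Hence $\|w\|^2\le\|v\|^p(2\Gamma)^{2-p}$, which gives the second bound. ∎

Let $f_{i,c}(x)=\mathbb Ef_i(x+c\xi)$, with $\xi$ uniform in the unit ball.

**Lemma 3.3.** *For all $x$ and $c>0$,*
$$\langle\nabla f_{i,c}(x)-\nabla f_i(x^*),\,x-x^*\rangle\ge\nu\big(\|x-x^*\|^2-b^2c^2\big).$$

*Proof.* Put $\bar\mu=(L+\mu)/2$, $\delta=(L-\mu)/2$ and $r=\|x-x^*\|$. By A1,
$$\|\nabla f_i(z)-\nabla f_i(x^*)-\bar\mu(z-x^*)\|\le\delta\|z-x^*\|.$$
Take $z=x+c\xi$ and average. The inner product in the statement is then at least
$$\bar\mu r^2-\delta r\sqrt{r^2+c^2}\ \ge\ \frac{\bar\mu}2r^2-\frac{\delta^2}{2\bar\mu}(r^2+c^2)=\nu(r^2-b^2c^2).\qquad∎$$

### 3.2 Gradient estimates and disagreement bounds

Write $r_i=\|x_i(k)-x^*\|$, so that $r_i=O(k^{1/8})$. Let $\mathbb E_k$ denote expectation given the history before the matrices $U$ of iteration $k$ are drawn.

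**Lemma 3.4.** *For large $k$,*
$$\|\mathbb E_kg_i(k)-\nabla f_{i,c_k}(x_i(k))\|\le\frac{2s}{c_0}k^{-\theta/2}+o(1)\,r_i,\tag{4}$$
$$\mathbb E_k\|g_i(k)\|^2\le k^{1-\theta}\Big(\frac{9s^2}{c_0^2}+O(1)\,r_i^2\Big).\tag{5}$$

*Proof.* Let $g^\circ$ be the estimate obtained from exact values without truncation. Then $\|g^\circ\|=O(k^{1/8})$. Each column of $U$ is uniform on the sphere, so the spherical smoothing identity [10] gives
$$\mathbb E_kg^\circ=\frac d{c_k}\mathbb E_k\big[f_i(x_i(k)+c_ku_1)u_1\big]=\nabla f_{i,c_k}(x_i(k)).$$

The exact vector of half-differences has norm $c_k\|g^\circ\|\le\Gamma_k/2$ for large $k$. Its error has norm at most $\|v_i(k)\|$. We may therefore apply Lemma 3.2 given $\mathcal F_k$, with
$$\varsigma^p=(s^2+2c_fr_i^2)^{p/2}\le s^p+O(r_i^p).$$

Since $U$ is orthogonal, the bias is at most
$$\frac{2\varsigma^p\Gamma_k^{1-p}}{c_k}\le\frac{2s}{c_0}k^{-\theta/2}+O(r_i^pk^{-\theta/2}).$$
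The last term is $o(1)r_i$ because $(p-1)/8<\theta/2$. This proves (4).

For the second moment,
$$\mathbb E_k\|g_i(k)\|^2\le O(k^{1/4})+4\varsigma^ps^{2-p}c_0^{-2}k^{1-\theta}.$$
Now (5) follows from $\varsigma^p\le2s^p+O(r_i^2)$ and $1-\theta\ge1/2$. ∎

Let $\bar x(k)=\frac1N\sum_ix_i(k)$, and let $\widetilde x(k)$ stack the vectors $x_i(k)-\bar x(k)$.

**Lemma 3.5.** *The quantity $\zeta_k=(\mathbb E\|\widetilde x(k)\|^2)^{1/2}$ satisfies $\zeta_k=O(k^{-\theta-1/8})$.*

*Proof.* We may assume $N\ge2$. Since $0\preceq W_k\preceq I$, we have $\mathbb EW_k^2\preceq I-\overline{\mathcal L}/N$. Also $\|y_i(k)-x_i(k)\|\le\alpha_k\|g_i(k)\|$. Let $\lambda_2>0$ be the second smallest eigenvalue of $\overline{\mathcal L}$. By A2 and Minkowski's inequality,
$$\zeta_{k+1}\le\sqrt{1-\lambda_2/N}\;\zeta_k+\alpha_k\Big(\sum_i\mathbb E\|g_i(k)\|^2\Big)^{1/2}.$$
By (5) and $r_i=O(k^{1/8})$, the last term is $O(k^{-3/8-\theta/2})$. This is $O(k^{-\theta-1/8})$ because $\theta\le1/2$. Summing the geometric recursion proves the claim. ∎

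### 3.3 Proof of Theorem 3.1, part 1

Let $\Phi_k=\frac1N\sum_i\mathbb E\|x_i(k)-x^*\|^2$. For large $k$ the projection ball in (1) contains $x^*$. Neither projection nor mixing then increases the sum of squared distances to $x^*$, so
$$\Phi_{k+1}\le\frac1N\sum_i\mathbb E\|x_i(k)-x^*-\alpha_kg_i(k)\|^2.\tag{6}$$

Since $\sum_i\nabla f_i(x^*)=0$, Lemma 3.5 gives
$$\frac1N\sum_i\mathbb E\langle\nabla f_i(x^*),x_i(k)-x^*\rangle=\frac1N\sum_i\mathbb E\langle\nabla f_i(x^*),x_i(k)-\bar x(k)\rangle=o(k^{-\theta}).$$
Expand (6) and apply this identity, Lemma 3.3 and Lemma 3.4:
$$\Phi_{k+1}\le\Big(1-\frac{2-o(1)}k\Big)\Phi_k+\frac{4s\,k^{-\theta/2}}{\nu c_0k}\sqrt{\Phi_k}+\Big(2b^2c_0^2+\frac{9s^2}{\nu^2c_0^2}+o(1)\Big)k^{-1-\theta}.$$
The middle term is at most $\Phi_k/(2k)+8s^2(\nu c_0)^{-2}k^{-1-\theta}$. With $c_0^2=3s/(\nu b)$, we obtain for large $k$
$$k\Phi_{k+1}\le(k-1)\Phi_k+\frac{12bs}\nu k^{-\theta}.$$
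Summation gives $\Phi_{k+1}\le24(bs/\nu)k^{-\theta}+O(1/k)$.

Finally, $(\mathbb E\|x_i(k)-x^*\|^2)^{1/2}\le\sqrt{\Phi_k}+\zeta_k$, and $b/\nu\le(\kappa-1)/(\mu\sqrt\kappa)$. Part 1 follows. ∎

### 3.4 Analysis of the Newton stage

We use the units of Section 2.2. In this subsection the constants $C$ do not depend on $a$ or $n$. Put
$$u_t=S_t^{-1}(x^*-m_t),\qquad G_t(z)=\mathbb E_Zf(m_t+S_t(z+Z)),\qquad g_t=\nabla G_t(0),\qquad H_t=\nabla^2G_t(0),$$
where $Z$ is standard Gaussian. Call time $t$ *regular* if $\|u_t\|\le D$ and $\operatorname{tr}\Sigma_t\le aAd$.

The next lemma is a version of the surrogate inequality in [11], [12].

**Lemma 3.6.** *If $a$ is large enough, then at every regular time*
$$2\langle g_t,u_t\rangle+\lambda u_t^\top H_tu_t\le-\|m_t-x^*\|^2+4\operatorname{tr}H_t+1.$$

*Proof.* Drop the index $t$, and let $F(z)=f(m+Sz)$. Then $0\preceq\nabla^2F\preceq\kappa aAd\,I$.

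Suppose that $\|z\|\le2\lambda D=2/(a\sqrt\ell)\le1/2$. Under either $N(0,I)$ or $N(z,I)$, the logarithm of their density ratio is Gaussian with variance $\|z\|^2$ and mean at most $1/8$ in absolute value. The ratio therefore lies in $[1/2,2]$ outside a set of probability at most $2e^{-a^2\ell/32}$ under both laws. Integrating $\nabla^2F$ gives
$$\tfrac12H-\epsilon_0I\preceq\nabla^2G(z)\preceq2H+\epsilon_0I,\qquad \epsilon_0=2\kappa aAd\,e^{-a^2\ell/32}.\tag{7}$$
For a large absolute constant $a$, we have $\epsilon_0\le1/(4D)$.

Let $\beta=2\lambda$. We claim that
$$G(\beta u)-\beta\operatorname{tr}\nabla^2G(\beta u)\le\mathbb EF(\beta u+(1-\beta)Z)\le\beta f(x^*)+(1-\beta)G(0).$$
The first inequality follows from the tangent plane of $F$ at $\beta u+Z$ and Gaussian integration by parts. The second is convexity.

Taylor's formula and (7) give
$$G(\beta u)\ge G(0)+\beta\langle g,u\rangle+\tfrac14\beta^2u^\top Hu-\tfrac12\beta^2\epsilon_0D^2.$$
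Combining the last two displays, and using (7) for the trace, yields
$$2\langle g,u\rangle+\lambda u^\top Hu\le-2(G(0)-f(x^*))+4\operatorname{tr}H+2\epsilon_0(d+\lambda D^2).$$
The last term is at most $1$. Also $G(0)\ge f(m)\ge f(x^*)+\frac12\|m-x^*\|^2$, which completes the proof. ∎

Let $\mathbb E_t$ denote expectation given the history before the Gaussian vectors of step $t$ are drawn. The next lemma assumes no independence among $w_1,\dots,w_d$, or between $w$ and the directions.

**Lemma 3.7.** *Suppose that (2) holds and that $n$ is large enough in terms of $a,d,\kappa$. Then at every regular time*
$$\|\mathbb E_t\widehat g-g_t\|\le\frac C{\sqrt d},\qquad \mathbb E_t\|\widehat g\|^2\le\frac{Cn}d,\qquad \|\mathbb E_tB-\eta\lambda H_t\|+\|\mathbb E_tB^2\|\le\frac C{an}.$$

*Proof.* If $w=0$, Gaussian integration by parts shows that $\widehat g$ and $\widehat H$ have means $g_t$ and $H_t$.

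Let $\mathbf Z$ be the matrix with columns $Z_j$, and fix a unit vector $y$. We use the standard bounds
$$\mathbb E\|\mathbf Z\|^4\le Cd^2,\qquad \mathbb E\max_j|\langle Z_j,y\rangle|^4\le C\ell^2.$$
By (2) and the Cauchy–Schwarz inequality, the bias of $\widehat g$ is at most $\mathbb E\|\mathbf Z\|/d\le C/\sqrt d$. In the same way,
$$|y^\top(\mathbb E_t\widehat H-H_t)y|\le\frac1d\,\mathbb E\Big(\sum_j(\langle Z_j,y\rangle^2-1)^2\Big)^{1/2}\le\sqrt{2/d}.$$

For the second moments, we use the pointwise inequalities
$$\|\widehat g\|\le\frac{\|\mathbf Z\|\,\|Y\|}d,\qquad \|\widehat Hy\|\le\frac{\|\mathbf Z\|\max_j|\langle Z_j,y\rangle|+\sqrt d}{d}\,\|Y\|.$$
At a regular time, $|Y_j-w_j|\le P(1+\|Z_j\|^2)$ for a number $P$ depending only on $a,d,\kappa$. The exact values therefore contribute at most $n/d$ to each second moment when $n$ is large. Conditioning on $\mathbf Z$ and using (2), we obtain
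$$\mathbb E_t\|\widehat g\|^2\le Cn/d,\qquad \mathbb E_t\widehat H^2\preceq(C\ell n/d)I.$$
The bounds on $B$ follow from $\eta\lambda=\sqrt d/(a^2n\sqrt\ell)$. ∎

**Proposition 3.8.** *There are an absolute constant $a$ and an integer $n=n(d,\kappa)$ with the following property. If $\|m_0-x^*\|^2\le A$ and (2) holds, then with probability at least $19/20$ all times $t\le n$ are regular and*
$$\|\bar m-x^*\|^2\le a^4\sqrt d\,\ell^{3/2}.$$

*Proof.* Let $T$ be the first time that is not regular, capped at $n$. For all real $y$,
$$(1+y+y^2)^{-1}\le1-y+y^2,\qquad \log(1+y+y^2)\ge y-y^2.\tag{8}$$
The first inequality holds because $(1+y+y^2)(1-y+y^2)\ge1$. For the second, use $\log(1+y)\ge y-y^2$ if $y\ge-1/2$, and $1+y+y^2\ge3/4$ otherwise.

*Covariance.* We have $0\preceq S_t^{-1}H_tS_t^{-1}\preceq\kappa I$. For $t<T$, (3), (8) and Lemma 3.7 therefore give
$$\mathbb E_t\Sigma_{t+1}\preceq\Big(1+\frac C{an}\Big)\Sigma_t,\qquad \mathbb E_t\Sigma_{t+1}^{-1}\preceq\Big(1+\frac C{an}\Big)\Sigma_t^{-1}+\eta\lambda\kappa I.$$
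Since $n\eta\lambda\le\sqrt d$, for large $a$ we get
$$\mathbb E\operatorname{tr}\Sigma_T\le2Ad,\qquad \mathbb E\Sigma_T^{-1}\preceq2(1+\kappa\sqrt d)I.\tag{9}$$

*Accumulated curvature.* By (8) and Lemma 3.7,
$$\mathbb E_t\log\det M_t\ge\eta\lambda\operatorname{tr}H_t-\frac{Cd}{an}\qquad(t<T).$$
The sum of $\log\det M_t$ over $t<T$ equals $\log\det(A\Sigma_T^{-1})$. By (9) and Jensen's inequality, its mean is at most $Cd\ell$. Hence
$$\eta\,\mathbb E\sum_{t<T}\operatorname{tr}H_t\le\frac{Cd\ell}\lambda=\frac{CD^2}{a^2}.\tag{10}$$

*Distance to the minimizer.* The update (3) gives the identity
$$\|u_{t+1}\|^2=\|u_t\|^2+2\eta\langle\widehat g,u_t\rangle+u_t^\top(B+B^2)u_t+\eta^2\widehat g^\top M_t^{-1}\widehat g.$$
Each of $\eta$, $\eta D/\sqrt d$ and $\eta^2n/d$ is at most $D^2/(an)$. Lemmas 3.6 and 3.7 thus imply, for $t<T$,
$$\mathbb E_t\|u_{t+1}\|^2\le\|u_t\|^2-\eta\|m_t-x^*\|^2+4\eta\operatorname{tr}H_t+\frac{CD^2}{an}.$$
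Sum over $t<T$, and use (10) and $\|u_0\|\le1$:
$$\mathbb E\Big[\|u_T\|^2+\eta\sum_{t<T}\|m_t-x^*\|^2\Big]\le\frac{CD^2}a.$$

By Markov's inequality and (9), with probability at least $1-C/a$ the bracket is at most $D^2$ and $\operatorname{tr}\Sigma_T\le aAd$. On this event $T$ is regular, so $T=n$. By convexity,
$$\|\bar m-x^*\|^2\le\frac{D^2}{\eta n}=a^4\sqrt d\,\ell^{3/2}.$$
It remains to choose $a$ large, and then $n$ as in Lemma 3.7. ∎

### 3.5 Proof of Theorem 3.1, part 2

Node 1 acts as a leader. Messages travel by flooding, in which each node forwards everything it holds to its current neighbors. Divide a flooding window into $N$ parts of nearly equal length. All messages are delivered if every edge of the mean graph appears in each part. By A2, the probability of failure is exponentially small in the window length.

Let $J$ be the least even integer with $2^{J/2}\ge576A^2$, so that $J\le C\ell$. Put
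$$K=\lfloor k/(J+1)\rfloor,\qquad \varepsilon=10\sigma K^{-\theta},\qquad \rho^2=a^4\sqrt d\,\ell^{3/2}\varepsilon/\mu.$$
The network performs $J$ trials of $K$ iterations each. All estimates for a trial hold conditionally on the preceding trials.

*Initial point.* A trial first runs (1) afresh for $\lfloor K/2\rfloor$ iterations. By part 1, the leader's iterate $x_0$ satisfies $\mathbb E\|x_0-x^*\|^2\le4\sqrt\kappa\,\varepsilon/\mu$. Thus $\|x_0-x^*\|^2\le A\varepsilon/\mu$ with probability at least $24/25$.

*Newton steps.* The leader runs (3) from $x_0$, measuring lengths in units of $\sqrt{\varepsilon/\mu}$ and costs in units of $\varepsilon$. Each step has three phases.

1. The query points are flooded for $\lceil\sqrt K\rceil$ iterations.
2. For $\lceil K/(4n)\rceil$ iterations, every node queries the $d$ pairs $(m_t+S_tZ_j,\,m_t)$. It applies $\Pi_\Gamma$, with $\Gamma=\sigma K^{1/p}$, to each vector of half-differences and averages the results over time.
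3. These averages are flooded for $\lceil\sqrt K\rceil$ iterations. The leader takes twice their mean over the nodes as the answer.

Since $n$ does not depend on $K$, all steps fit in the second half of the trial for large $K$.

Suppose that the query points have been delivered and lie within distance $1$ of $x^*$ in the original units. For large $K$, Lemma 3.2 then applies. Each truncated vector has an error whose conditional mean has norm at most $2\sigma K^{-\theta}$, and whose conditional second moment is at most $2\sigma^2K^{1-2\theta}$.

After subtracting their conditional means, these errors are martingale differences in time. The time average at a node therefore has root mean square error at most
$$(2+\sqrt{8n})\,\sigma K^{-\theta}\le5\sqrt n\,\sigma K^{-\theta}.$$
By convexity, averaging over nodes preserves this bound and the bound on the bias, whatever the dependence between nodes. After doubling and dividing by $\varepsilon$, we obtain (2).

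To remove the supposition, consider an auxiliary run in which the leader always obtains the averages. In that run, all further steps are answered exactly once a flood has failed or a query point lies farther than $1$ from $x^*$. It satisfies (2), and it agrees with the real run unless one of these events occurs.

A flood fails with probability $o(1)$. On the event of Proposition 3.8, all query points are within $O(\sqrt\varepsilon)(1+\max\|Z_j\|)$ of $x^*$, where the maximum is over $nd$ Gaussian vectors. This distance exceeds $1$ with probability $o(1)$.

*Output of a trial.* The leader projects $\bar m$ onto the ball of radius $\sqrt{A\varepsilon/\mu}$ around $x_0$. If it could not finish, it keeps $x_0$. For large $K$, the resulting candidate $X$ satisfies
$$\mathbb P(\|X-x^*\|>\rho)\le\tfrac1{25}+\tfrac1{20}+o(1)\le\tfrac18,\qquad \mathbb E\|X-x^*\|^2\le3A\rho^2.\tag{11}$$

*Selection.* Among the $J$ candidates, the leader selects one that is the center of a smallest ball containing more than half of them. If more than half lie within distance $r$ of $x^*$, the selected ball has radius at most $2r$ and contains one of those candidates. The selected point is then within $3r$ of $x^*$.

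Let $y\ge1$. By (11) and a union bound over sets of $J/2$ trials, the probability that at least half of the candidates have squared error above $y\rho^2$ is at most
$$2^J\min\{1/8,\,3A/y\}^{J/2}\le2^{2-J/2}(12A/y)^2\le y^{-2}.$$
Integrating over $y$ shows that the selected point has MSE at most $18\rho^2$.

This point is flooded during the remaining iterations, and a node that does not receive it outputs $0$. This adds an exponentially small term to the MSE. Since $\varepsilon\le C\sqrt\ell\,\sigma k^{-\theta}$, part 2 follows. ∎

## 4. A Worst-Case Example

This section proves part 3 of Theorem 3.1. All nodes have the same cost, a quadratic with a dent whose support barely contains the origin. The dent moves the minimizer far in a hidden direction, while the value at any fixed point depends very little on that direction.

### 4.1 The costs

Put
$$\mu_1=\frac{\mu(\kappa_1+1)}2,\qquad \delta_1=\frac{\mu(\kappa_1-1)}2,\qquad \omega=\frac1{4\kappa_1}.$$
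By rounding the two corners of $r\mapsto\min\{r,(1+\omega-r)_+\}$, choose a nonnegative $C^1$ function $\gamma$ with $|\gamma'|\le1$ such that
$$\gamma(r)=r\ \text{ on }[0,\tfrac14],\qquad \gamma(r)=1+\omega-r\ \text{ on }[\tfrac34,1],\qquad \gamma(r)=0\ \text{ for }r\ge1+2\omega.$$
Then $\gamma(r)\le\min\{r,(1+2\omega-r)_+\}$. Let $\phi(r)=\int_r^\infty\gamma$. For a unit vector $u$, define
$$F_u(x)=\frac{\mu_1}2\|x\|^2-\delta_1\phi(\|x-u\|),\qquad F_0(x)=\frac{\mu_1}2\|x\|^2-\delta_1\phi\big(\sqrt{1+\|x\|^2}\big).$$

**Lemma 4.1.** *The function $F_u$ satisfies A1, and its minimizer is $t_*u$ with $t_*=\delta_1\omega/\mu$. Moreover, with $\tau=\langle u,x\rangle/\|x\|$ (and $\tau=0$ at $x=0$),*
$$|F_u(x)-F_0(x)|\le12\,\delta_1|\tau|\,(\sqrt\omega+|\tau|)^3.\tag{12}$$

*Proof.* The function $F_u$ is quadratic near $u$. Elsewhere, with $r=\|x-u\|$, its Hessian has radial eigenvalue $\mu_1+\delta_1\gamma'(r)$ and tangential eigenvalue $\mu_1+\delta_1\gamma(r)/r$. Both lie in $[\mu,\mu\kappa_1]\subseteq[\mu,L]$.

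Since $t_*<1/8$,
$$\nabla F_u(t_*u)=\big(\mu_1t_*-\delta_1(\omega+t_*)\big)u=(\mu t_*-\delta_1\omega)u=0.$$

To prove (12), let $\varrho=\|x\|$. The squares of the two arguments of $\phi$ are $1+\varrho^2-2\varrho\tau$ and $1+\varrho^2$. Both are at least $1-\tau^2$, so every $r$ between the two arguments satisfies $r\ge1-\tau^2$. There the derivative of $\phi$ with respect to $r^2$ has absolute value
$$\frac{\gamma(r)}{2r}\le(1+2\omega-r)_+\le2\omega+\tau^2.$$
For the first inequality, use $\gamma(r)\le r$ when $r<1/2$, and $\gamma(r)\le(1+2\omega-r)_+$ otherwise. Consequently,
$$|F_u(x)-F_0(x)|\le2\delta_1\varrho|\tau|(2\omega+\tau^2).$$
Both values of $\phi$ vanish unless $\varrho^2-2\varrho|\tau|\le5\omega$. This condition implies $\varrho\le3(\sqrt\omega+|\tau|)$, and (12) follows. ∎

Now draw $u$ uniformly from the unit sphere. For a scale $h>0$ chosen below, give every node the cost $h^2F_u(x/h)$. Write it as $f_0+\Delta$, where $f_0(x)=h^2F_0(x/h)$ does not depend on $u$.

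For fixed $x$, the standard moment bound on the sphere gives
$$\|\tau\|_{L^{4\ell_N}}\le C\min\{1,\sqrt{\ell_N/d}\}.$$
The definition of $\kappa_1$ gives $\min\{1,\ell_N/d\}\le3/\kappa_1=12\omega$. By (12) and Hölder's inequality,
$$\sup_x\|\Delta(x)\|_{L^{\ell_N}}\le Ch^2\delta_1\omega^{3/2}\sqrt{\ell_N/d}.\tag{13}$$

### 4.2 The noise and the proof of Theorem 3.1, part 3

At a given iteration, let $\Delta_i\in\mathbb R^{2d}$ list the values of $\Delta$ at the queries of node $i$. Put
$$\pi=\min\Big\{1,\ \big(2\max_i\|\Delta_i\|/\sigma\big)^q\Big\}.$$
Draw a fresh uniform variable $\xi$ on $[0,1]$, common to all nodes, and set
$$v_i=\Big(\frac{\mathbf 1\{\xi\le\pi\}}\pi-1\Big)\Delta_i,$$
with $v_i=0$ if $\pi=0$.

This noise is centered, and it vanishes if $\pi=1$. If $0<\pi<1$, then $q(p-1)=p$ gives
$$\mathbb E_\xi\|v_i\|^p\le2\pi^{1-p}\|\Delta_i\|^p\le\sigma^p.$$
Thus A3 holds for every $u$. Whenever $\xi>\pi$, all $2Nd$ observations are exactly the values of $f_0$.

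Fix an algorithm, possibly with a fusion center. Consider a reference run that uses the same internal randomness and the same network, but receives exact values of $f_0$. Its queries and its output $\widehat x^{\,0}$ at node 1 are independent of $u$ and of the variables $\xi$. The true run agrees with the reference run unless $\xi\le\pi$ at some iteration, with $\pi$ evaluated at the reference queries.

Condition on these queries. We have $\ell_N\ge q\ge2$ and $N^{1/\ell_N}\le e$. Minkowski's inequality and (13) therefore give
$$\Big\|\max_i\|\Delta_i\|\Big\|_{L^q}\le\Big(\sum_i\mathbb E\|\Delta_i\|^{\ell_N}\Big)^{1/\ell_N}\le e\sqrt{2d}\,\sup_x\|\Delta(x)\|_{L^{\ell_N}}\le C_1h^2\delta_1\omega^{3/2}\sqrt{\ell_N},$$
where $C_1$ is absolute. Choose
$$h^2=\frac{\sigma k^{-\theta}}{4C_1\delta_1\omega^{3/2}\sqrt{\ell_N}}.$$
Then $\mathbb E\pi\le2^{-q}/k$ at every iteration. The two runs differ within $k$ iterations with probability at most $1/4$. The gradient of the cost at the origin has norm $h\delta_1\omega$, which is at most $R$ for large $k$.

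With probability at least $1/2$, we have $\langle\widehat x^{\,0},u\rangle\le0$. In that case $\widehat x^{\,0}$ is at distance at least $ht_*$ from the minimizer $ht_*u$. The true error is thus at least $ht_*$ with probability at least $1/4$. Hence, for some $u$,
$$\mathbb E\|\widehat x_1-x^*\|^2\ge\frac{h^2t_*^2}4=\frac{\delta_1\sqrt\omega\,\sigma k^{-\theta}}{16C_1\mu^2\sqrt{\ell_N}}=\frac1{64C_1}\,\frac{\kappa_1-1}{\sqrt{\kappa_1\ell_N}}\,\frac\sigma\mu\,k^{-\theta}.$$
This is the first bound of part 3.

For the second bound, let $p=2$ and define $\mu_1,\delta_1$ with $\min\{\kappa,2\}$ in place of $\kappa_1$. Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Consider the common costs
$$\frac{\mu_1}2\|x\|^2-\langle y,x\rangle\chi(\|x\|/h),\qquad \|y\|\le\delta_1h/C.$$
For a large absolute $C$, they satisfy A1 and have minimizer $y/\mu_1$.

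At each iteration, draw a fresh $\zeta\sim N(0,\sigma^2(2dh^2)^{-1}I)$, and add $\langle\zeta,x\rangle\chi(\|x\|/h)$ to every value queried at $x$. Then A3 holds, and all observations are functions of the vectors $y-\zeta$.

The minimax MSE for a mean in a ball of radius $r$, from $k$ Gaussian observations with covariance $\varsigma^2I_d$, is at least $C^{-1}\min\{r^2,d\varsigma^2/k\}$. This standard fact follows from Assouad's lemma [17]. Therefore
$$\mathcal R_k\ge\frac1{C\mu_1^2}\min\Big\{\delta_1^2h^2,\ \frac{\sigma^2}{h^2k}\Big\}.$$
Take $h^2=\sigma/(\delta_1\sqrt k)$. For large $k$ we have $\|y\|\le R$, and the second bound follows. ∎

**Remark 4.2.** For $p=2$, the first lower bound also holds when the noise is an i.i.d. sequence of random functions with variance at most $\sigma^2/(2d)$ at every point, provided $\ell_N$ is replaced by $2+\log(2Nd)$. To see this, keep the common variable $\xi$ and use the threshold $\pi(x)=\min\{1,2d\Delta(x)^2/\sigma^2\}$ at each point $x$. The proof is the same, with the maximum taken over the $2Nd$ queries. The bound thus comes from the dependence among the errors, and does not require concentrating the noise on a few queries.

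## 5. Conclusion

Under the assumptions of [1], and for $\kappa\ge2$, the minimax MSE is $(\sigma/\mu)\sqrt{\min\{\kappa,d\}/k}$ up to logarithmic factors. With only a $p$-th noise moment, the same formula holds with $k^{-(p-1)/p}$ in place of $k^{-1/2}$. For fixed $N$ and $p$, the Kiefer–Wolfowitz method with rotated coordinates is optimal within a constant whenever $\kappa\le d$.

The bounds concern large $k$, and we have not optimized the time after which they apply. The exact logarithmic factors remain open. It is also open whether the $\sqrt d$ bound can be attained without a leader and with messages of size $O(d)$.
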